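# On Agnostic PAC Learning of Parities: A Reduction from Every Marginal to Uniform LPN

Claude

*Autonomous unpublished manuscript*

**Abstract.** In learning parity with noise (LPN), the inputs are uniform and the label noise is independent of them. The known reductions from agnostic parity learning to LPN need uniform or suitably pseudorandom inputs. We give a reduction that applies to every input distribution on $\mathbb F_2^d$. For any $1\le b\le d$, a time-$T$ solver for LPN with bias roughly $\epsilon^{(d/b)^{1+o(1)}}$ yields an agnostic learner with excess error $\epsilon$ and running time $\mathrm{poly}(2^b,T,d,1/\epsilon)$. The learner takes advice that depends only on the input distribution. In particular, a polynomial-time algorithm for LPN would give agnostic learning in time $2^{d^{1/2+o(1)}}$ under every marginal. The main tool is a dimension-free mixing bound, with the optimal exponent, for random walks on $\mathbb F_2^d$ whose steps do not concentrate on affine subspaces.

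## I. Introduction

We consider agnostic PAC learning of parities. Examples are drawn independently from a distribution $D$ on $\mathbb F_2^d\times\{-1,1\}$, and nothing is assumed about the labels. Let $\mathsf P_{opt}$ be the smallest error of a parity or a negated parity. The learner must find a classifier with error at most $\mathsf P_{opt}+\epsilon$.

LPN is the special case with uniform inputs and independent label flips. The fastest known algorithm for it takes time $2^{O(d/\log d)}$ [1], and the same bound is known for the general problem [2]. It is natural to ask whether this agreement is forced: would a substantially faster algorithm for LPN speed up agnostic learning under every marginal? Adversarial labels are no obstacle when the marginal is uniform [3]. The difficulty lies in the marginal, for which existing reductions require a pseudorandomness assumption [4]–[7].

In this paper, we remove that assumption and answer the question affirmatively for learning with respect to a fixed, arbitrary marginal. The result has two limitations. First, the learner is distribution-specific. Its advice can be computed from unlabeled examples, but we do not know how to compute it quickly. Second, the reduction takes subexponential time and produces LPN instances whose noise rate tends to $1/2$.

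### A. Our approach

Adding $w$ examples makes the input more uniform, but it shrinks a correlation $\rho$ to $\rho^w$. We therefore need $w\ll d$. This is impossible for a marginal that concentrates on affine subspaces. So we first split the input space into about $2^b$ cells, on each of which the marginal is *spread* over an affine subspace. Projecting the label onto functions that are multiples of one parity on each cell shows that the cells can be treated separately.

The main step is to prove that, within a cell, $(d/b)^{1+o(1)}$ summands bring the input within $b$ bits of full min-entropy. A random linear map then turns the sums into LPN examples. With probability about $2^{-b}$, up to a polynomial factor in $T$, this map also preserves the best parity of the cell.

### B. Summary of the Results

**1)** If every affine subspace of codimension $j$ has probability at most $2^{-\delta j}$, then a sum of $\delta^{-1-o(1)}$ independent samples has min-entropy rate at least $1-\delta$ (Lemma 1). This statement is unconditional and does not depend on the dimension.

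**2)** Agnostic learning of parities under any marginal reduces to LPN in the same dimension (Theorem 1). In particular:

- A $\mathrm{poly}(d,1/\beta)$-time solver for LPN with bias $\beta$ gives time $2^{d^{1/2+o(1)}}$ under every marginal, for $\epsilon\ge1/\mathrm{poly}(d)$ (Corollary 1).
- Time $2^{o(d/\log d)}$ for LPN with bias $2^{-\log^2d}$ gives time $2^{o(d/\log d)}$ under every marginal, for constant $\epsilon$ (Corollary 1).
- At subexponentially small bias and excess error, time $2^{d^{1-\Omega(1)}}$ is attainable for LPN if and only if it is attainable for agnostic learning under every marginal (Corollary 2).

**3)** The reduction extends to classes approximated by functions of small Fourier $1$-norm, such as parity decision trees (Theorem 2).

### C. Related Works

Feldman, Gopalan, Khot and Ponnuswami [3] reduced agnostic parity learning to LPN under the uniform marginal, using random linear maps to isolate a parity. Kalai, Mansour and Verbin [2] handled arbitrary marginals, without advice, by adapting the algorithm of [1]. Their argument uses the internal steps of that algorithm and does not apply to a general solver.

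Summing examples to make them uniform was used by Lyubashevsky [4] for randomly chosen inputs, and by Kopparty and Saraf [5] for unbiased codes. Brakerski, Lyubashevsky, Vaikuntanathan and Wichs [6] used it to reduce worst-case decoding of balanced codes to LPN with noise rate close to $1/2$. Yu and Zhang [7] improved the parameters and also treated codes with bounded independence. In our terms, each of these hypotheses restricts the marginal.

The proof of Lemma 1 relies on the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners and Tao [8], and on their method of comparing sums with fibers. Our Lemma 6 is a high-entropy counterpart of Cohen's theorem on sets of moderate doubling [9]. We pass from Shannon entropy to min-entropy with the sifting idea of Kelley and Meka [10].

## II. Preliminaries

**Notation:** Logarithms and entropies are in base 2. All vector spaces are finite and over $\mathbb F_2$, and a *flat* is an affine subspace. The parities are $\chi_s(x)=(-1)^{s\cdot x}$. For a distribution $\mu$, we write $\hat\mu(t)=\mathbb E_{X\sim\mu}\chi_t(X)$, and $\mu^{*w}$ is the law of a sum of $w$ independent samples. The input marginal of $D$ is $D_{\mathbf x}$.

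A learner *under the marginal $D_{\mathbf x}$* may read an advice string that depends on $D_{\mathbf x}$ and on the parameters, but not on the labels. Its time bound includes reading the advice and evaluating its hypothesis.

### A. Errors as Inner Products

As in [11], we regard the label $Y$ and the predictors as elements of $\mathcal L_2(D)$, with $\langle f,g\rangle=\mathbb E_D[fg]$ and $\|f\|_1=\mathbb E_D|f|$. Every classifier $h$ satisfies
$$\mathbb P\{Y\ne h(X)\}=\tfrac12-\tfrac12\langle Y,h\rangle. \tag{1}$$

### B. LPN Solvers and Spread Distributions

An LPN example with secret $u\in\mathbb F_2^d$ and bias $\beta$ is a pair $(a,e\chi_u(a))$. Here $a$ is uniform and $e$ is an independent sign with mean $\beta$. A *solver* reads $N$ independent examples and runs in time $T\ge N$. It returns $u$ with probability at least $1/2$ when $u$ is uniformly random.

**Definition 1.** A distribution $\mu$ on a flat $V$ is *$\alpha$-spread* if $\mu(V')\le2^{-\alpha(\dim V-\dim V')}$ for every flat $V'\subseteq V$.

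**Fact 1.** Being $\alpha$-spread on a vector space is preserved by convolution with any distribution and by surjective linear maps. A product of $\alpha$-spread distributions is $\alpha$-spread.

The first two claims are immediate. For the third, the codimension of a flat in $G_1\times G_2$ is the codimension of its projection to $G_1$ plus that of any nonempty fiber in $G_2$.

**Fact 2** (Leftover hash lemma [12, Lemma 2.4]). Let $M$ be a uniform binary matrix with $\ell$ rows, independent of $(S,Q)$. The expected total variation distance, over $M$, between the law of $(MS,Q)$ and the law of an independent uniform vector paired with $Q$ is at most
$$\tfrac12\Big(2^\ell\sum_q\max_x\mathbb P\{S=x,Q=q\}\Big)^{1/2}.$$

## III. PAC Learning with an LPN Solver

The algorithm rests on the following lemma, which is proved in Appendix A.

**Lemma 1.** *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. If $0<\delta\le1$, $\mu$ is $\delta$-spread on a vector space, and $w\ge C_\gamma\delta^{-1-\gamma}$, then $\mu^{*w}$ is $(1-\delta)$-spread.*

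The exponent 1 cannot be lowered, as the distribution on $\mathbb F_2$ with $\mu(0)=2^{-\delta}$ shows. A bound through the largest nontrivial Fourier coefficient would require about $d/\delta$ summands, which is too many for our purpose.

Fix $d\ge2$, $1\le b\le d$ and $\epsilon\in(0,1/2)$. Put $\delta=b/d$ and $\rho=\epsilon/2$, and let $w$ be the least even integer that is at least $C_\gamma\delta^{-1-\gamma}$. The advice comes from a standard greedy decomposition.

**Lemma 2.** *For every $D_{\mathbf x}$ there are flats $V_1,\dots,V_m$, with $m\le2^b/\rho$, whose union has probability greater than $1-\rho$. Each cell $C_i=V_i\setminus\bigcup_{j<i}V_j$ has probability at least $\rho2^{-b}$, and $D_{\mathbf x}$ conditioned on $C_i$ is $\delta$-spread on $V_i$.*

*Proof.* Let $R$ be the set not yet covered. While $D_{\mathbf x}(R)\ge\rho$, append a flat $V$ that maximizes $D_{\mathbf x}(R\cap V)2^{-\delta\dim V}$. Comparing $V$ with the whole space gives $D_{\mathbf x}(R\cap V)\ge\rho2^{-b}$, which also bounds $m$. Comparing $V$ with its subflats gives spreadness. ∎

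The flats can be found from $\mathrm{poly}(2^b,d,1/\epsilon)$ unlabeled examples by exhaustive search. In each round, estimate the probabilities of the $2^{O(d^2)}$ sets $R\cap V$ to within $\delta\rho2^{-2b}/10$. The resulting cells are $\delta/2$-spread, and the other bounds lose a factor of at most 2. If $D_{\mathbf x}$ is itself $\delta$-spread, no advice is needed.

Given a solver that uses $N$ examples, set $k=\lceil b+2\log(16N)\rceil$.

**Algorithm 1: Learning with an LPN solver**

*Input:* The flats of Lemma 2, the solver, and examples from $D$.

For each cell $C_i$, identify $V_i$ with $\mathbb F_2^r$ by an affine bijection. Up to sign, the parities of $\mathbb F_2^r$ are exactly the restrictions of parities to $V_i$. Obtain examples from the cell by rejection sampling, and do the following.

1. Start a list containing the zero vector. Run $\lceil72N2^k\ln(40m)\rceil$ independent trials of steps (a)–(c).
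   - (a) Draw $M\in\mathbb F_2^{d\times(d+k)}$ and $\kappa\in\{0,\frac1{8N},\frac2{8N},\dots,1\}$ uniformly.
   - (b) Form $N$ independent examples. For each, draw $(X_j,Y_j)_{j\le w}$ from the cell, a uniform $B\in\mathbb F_2^{d+k-r}$, and a sign $\xi$ with mean $\kappa$. With $S=(\sum_jX_j,B)$, the example is
   $$\Big(MS,\ \ \xi(-1)^{B_1}\prod_jY_j\Big).$$
   - (c) Run the solver on these examples. If it returns $u$, add the first $r$ coordinates of $M^{\mathsf T}u$ to the list.
2. Estimate the correlation with $Y$ on $C_i$ of every listed parity, to within $\rho/2$.
3. On $C_i$, let $\hat g$ be the listed parity or negated parity with the largest estimated correlation.

Set $\hat g=1$ outside the cells and return $\hat g$.

**Lemma 3.** *Suppose the solver works for some bias $0<\beta\le\rho^w$. If $s\in\mathbb F_2^r$ satisfies $|\mathbb E[Y\chi_s(X)\mid C_i]|\ge\rho$, then one trial lists $s$ with probability at least $2^{-k}/(72N)$.*

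*Proof.* The sign $e=\prod_jY_j\chi_s(X_j)$ has mean $c\ge\rho^w\ge\beta$, because $w$ is even. With probability at least $1/(9N)$ we have $|\kappa c-\beta|\le1/(8N)$. Fix such a $\kappa$.

Let $s'=(s,1,0,\dots,0)\in\mathbb F_2^{d+k}$. The label in step (b) equals $\xi e\chi_{s'}(S)$. Because of $B_1$, the bit $s'\cdot S$ is uniform and independent of $e$. By Lemma 1, every value of $S$ has probability at most
$$2^{-(1-\delta)r}\,2^{-(d+k-r)}\le2^{b-d-k}.$$

Fix $u\ne0$ and condition on $M^{\mathsf T}u=s'$, an event of probability $2^{-d-k}$. The label is now $\xi e\chi_u(MS)$. Delete from $M$ one row at which $u$ has a 1. The remaining matrix $M'$ is uniform, and $MS$ corresponds to $(M'S,s'\cdot S)$ under a fixed linear bijection.

Apply Fact 2 with $Q=(s'\cdot S,e)$, which takes four values. In expectation over $M'$, the pair $(MS,e)$ is within
$$\tfrac12\big(2^{d-1}\cdot4\cdot2^{b-d-k}\big)^{1/2}\le\frac1{16N}$$
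of a pair whose first entry is uniform and independent of $e$. Changing the mean of $\xi e$ from $\kappa c$ to $\beta$ costs at most another $1/(16N)$. Given $M$, the examples are independent. Hence their joint law is within $1/8$ of that of $N$ LPN examples with secret $u$.

Let $p_u$ be the solver's success probability on secret $u$. The events that it returns different vectors are disjoint. Therefore its output satisfies $M^{\mathsf T}u=s'$ with probability at least
$$2^{-d-k}\sum_{u\ne0}\Big(p_u-\frac18\Big)\ge2^{-k}\Big(\frac12-2^{-d}-\frac18\Big)\ge\frac{2^{-k}}8 .$$
Multiplying by $1/(9N)$ completes the proof. ∎

## IV. The Class of Parities

We first bound $\mathsf P_{opt}$ from below by the $1$-norm of a projection, following the argument of [11, Lemma 2]. Write $c_i(s)=\mathbb E[Y\chi_s(X)\mid C_i]$. For a tuple $\mathbf s=(s_1,\dots,s_m)$, let $\Pi_{\mathbf s}$ be the orthogonal projection onto the span of the functions $\mathbb 1_{C_i}\chi_{s_i}$. These functions have disjoint supports, so
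$$\|\Pi_{\mathbf s}Y\|_1=\sum_iD_{\mathbf x}(C_i)\,|c_i(s_i)|.$$

**Lemma 4.** $\ \mathsf P_{opt}\ge\frac12-\frac12\max_{\mathbf s}\|\Pi_{\mathbf s}Y\|_1-\frac\rho2$.

*Proof.* Given $s$, take $\mathbf s=(s,\dots,s)$ and $f=\sum_i\mathbb 1_{C_i}\chi_s$. Then $f$ lies in the range of $\Pi_{\mathbf s}$, $|f|\le1$, and $\|f-\chi_s\|_1\le\rho$. Thus
$$|\langle Y,\chi_s\rangle|\le|\langle\Pi_{\mathbf s}Y,f\rangle|+\rho\le\|\Pi_{\mathbf s}Y\|_1+\rho,$$
and the claim follows from (1). ∎

### A. PAC Learning Bounds

**Theorem 1.** *Fix $\gamma>0$. Let $1\le b\le d$, $\epsilon\in(0,1/2)$, and $w=O_\gamma((d/b)^{1+\gamma})$ be as in Section III. Suppose that LPN in dimension $d$ has a time-$T$ solver for some bias $0<\beta\le(\epsilon/2)^w$. Then, under every marginal and for arbitrary labels, Algorithm 1 returns a classifier with error at most $\mathsf P_{opt}+\epsilon$ with probability at least $9/10$. Its time, sample size and advice length are $\mathrm{poly}(2^b,T,d,1/\epsilon)$.*

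*Proof.* Consider the cells with $\max_s|c_i(s)|\ge\rho$. By Lemma 3 and a union bound, each of their lists contains a maximizer, except with probability $1/40$. By Hoeffding's inequality, polynomially many examples make all the estimates in step 2 accurate, except with probability $1/40$.

On such a cell, $\hat g$ has correlation at least $\max_s|c_i(s)|-\rho$. On any other cell, its correlation is at least $-\rho\ge\max_s|c_i(s)|-2\rho$. The uncovered set has probability at most $\rho$. Consequently,
$$\langle Y,\hat g\rangle\ge\max_{\mathbf s}\|\Pi_{\mathbf s}Y\|_1-3\rho.$$
By (1) and Lemma 4, the error is at most $\mathsf P_{opt}+2\rho=\mathsf P_{opt}+\epsilon$.

There are at most $2^b/\rho$ cells, and $2^k=O(2^bN^2)$. One example from a cell costs at most $2^b/\rho$ draws in expectation. Stopping at twenty times the resulting bound on the expected number of draws adds $1/20$ to the failure probability. This gives the stated complexity. ∎

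**Corollary 1.** *The following hold under every marginal.*

1. *If LPN can be solved in time $\mathrm{poly}(d,1/\beta)$, then for every $\gamma>0$ and $\ell=\log(2/\epsilon)\le d$, parities are agnostically learnable in time $2^{O(d^\gamma\sqrt{d\ell})}$.*
2. *If LPN with bias $2^{-\log^2d}$ can be solved in time $2^{o(d/\log d)}$, then for constant $\epsilon$, parities are agnostically learnable in time $2^{o(d/\log d)}$.*

*Proof.* For the first claim take $b=\sqrt{d\ell}$, so that $w\ell=O(bd^\gamma)$. For the second take $b=d/\log^{3/2}d$ and $\gamma=1/4$, so that $w=o(\log^2d)$. ∎

**Corollary 2.** *For algorithms with advice, the following are equivalent.*

1. *For some $a\in(0,1/2)$, LPN with bias $2^{-d^a}$ can be solved in time $2^{O(d^{1-a})}$.*
2. *For some $a\in(0,1/2)$, parities are agnostically learnable under every marginal with $\epsilon=2^{-d^a}$ in time $2^{O(d^{1-a})}$.*

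*Proof.* Assume the first statement. Apply Theorem 1 with $\gamma=1$, $b=d^{1-a/4}$ and $\epsilon=2^{-d^{a/4}}$. Then $w\log(2/\epsilon)=O(d^{3a/4})$, so the second statement holds with $a/4$.

Assume the second statement, and run the learner on LPN examples with secret $u$ and bias $\beta=2^{-d^{a/2}}$. For large $d$ we have $\beta\ge4\epsilon$, so the hypothesis $h$ satisfies $\langle h,\chi_u\rangle\ge1/2$. The Goldreich–Levin algorithm [13] lists all such parities with $\mathrm{poly}(d)$ evaluations of $h$. A further $O(d/\beta^2)$ examples identify $u$ in the list. Hence the first statement holds with $a/2$. ∎

## V. Learning Other Hypothesis Classes

The advice does not depend on the labels. It can therefore be reused in boosting procedures that only relabel the examples [14], [15].

**Theorem 2.** *Let $L\ge1$. Suppose that every $c$ in a class $\mathcal C$ satisfies $\|c-\sum_sa_s\chi_s\|_1\le\epsilon$ for some coefficients with $\sum_s|a_s|\le L$. Assume the hypothesis of Theorem 1 with $\epsilon_0=\epsilon/(5L)$ in place of $\epsilon$. Then $\mathcal C$ is agnostically learnable under $D_{\mathbf x}$ with excess error $2\epsilon$ in time $\mathrm{poly}(2^b,T,d,L/\epsilon)$.*

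*Proof.* Maintain $h:\mathbb F_2^d\to[-1,1]$, initially zero, and let $R=Y-h$. Relabel each example with a random sign of mean $R/2$. Theorem 1 then gives a classifier $g$ with
$$\langle R,g\rangle\ge\max_s|\langle R,\chi_s\rangle|-4\epsilon_0.$$
Estimate $\langle R,f\rangle$ to within $\epsilon_0$ for $f=g$ and for $f=-\mathrm{sign}[h]$. If one estimate is at least $2\epsilon_0$, replace $h$ by $h+\epsilon_0f$, clipped to $[-1,1]$, and repeat.

Each update lowers $\|Y-h\|_2^2$ by at least $\epsilon_0^2$, so there are at most $\epsilon_0^{-2}$ updates. Polynomially more trials and examples make the failure probability of each round at most $\epsilon_0^2/20$.

At termination, $|\langle R,\chi_s\rangle|\le7\epsilon_0$ for every $s$. Hence $\langle R,c\rangle\le7L\epsilon_0+2\epsilon$ for every $c\in\mathcal C$, and
$$\langle Y,\mathrm{sign}[h]\rangle\ge\|h\|_1-3\epsilon_0\ge\langle h,c\rangle-3\epsilon_0\ge\langle Y,c\rangle-4\epsilon.$$
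By (1), $\mathrm{sign}[h]$ has the required error. ∎

For example, a decision tree with $L$ leaves whose nodes query parities has Fourier $1$-norm at most $L$. So Theorem 2 applies to such trees under every marginal.

## Appendix A: Proof of Lemma 1

We show that summing improves the spread parameter in three ranges: near 1, near 0, and in between. All random variables take finitely many values, and a prime on a random variable denotes an independent copy unless stated otherwise. For a subspace $W$, define the nonnegative quantities
$$a(X,W)=H(X\bmod W),\qquad \bar a(X,W)=\dim W-H(X\mid X\bmod W).$$

**Fact 3** (Entropic polynomial Freiman–Ruzsa theorem [8, Theorem 1.8]). For every random variable $X$ in $\mathbb F_2^r$ there is a subspace $W$ with
$$a(X,W)+\bar a(X,W)\le11\big(H(X+X')-H(X)\big).$$

This is the cited theorem with both variables distributed as $X$. The left side is twice the entropic Ruzsa distance between $X$ and the uniform distribution on $W$. We combine it with the entropic Balog–Szemerédi–Gowers argument, as is done in [8].

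**Lemma 5.** *Suppose that $T_1+T_2+T_3$ is constant, and let $J=\sum_{i<j}I(T_i;T_j)$. Let $X_z$ have the law of $T_1$ given $T_2=z$. There are subspaces $W_z$ such that*
$$\mathbb E_z\big[a(X_z,W_z)+\bar a(X_z,W_z)\big]\le11J.$$

*Proof.* Put $H_i=H(T_i)$, and let $H_0$ be the joint entropy of any two of the variables. Let $(\tilde T_1,\tilde T_3)$ be a conditionally independent copy of $(T_1,T_3)$ given $T_2$.

The variable $F=T_1+\tilde T_1=T_3+\tilde T_3$ is a function of each of the pairs $(T_1,\tilde T_1)$ and $(T_3,\tilde T_3)$. Together, these pairs determine $(T_1,\tilde T_1,T_2)$, whose entropy is $2H_0-H_2$. By submodularity,
$$H(F)+2H_0-H_2\le2H_1+2H_3.$$
Therefore
$$H(F\mid T_2)-H(T_1\mid T_2)\le2(H_1+H_2+H_3)-3H_0=J.$$
Apply Fact 3 to each $X_z$ and average. ∎

**Sums of nearly uniform variables:** A *source* $A=(X\mid Z)$ is a variable $X$ in a vector space $G$, together with side information $Z$. Its deficiency, and its deficiency modulo a subspace $W$, are
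$$\Delta(A)=\dim G-H(X\mid Z),\qquad\Delta_W(A)=\operatorname{codim}W-H(X\bmod W\mid Z).$$
From an independent copy $(X',Z')$, form the sum and the fiber
$$A^+=(X+X'\mid Z,Z'),\qquad A^-=(X\mid X+X',Z,Z').$$
These are the two transforms of channel polarization [16]. Adding an independent variable cannot lower entropy. Together with the chain rule, this gives
$$\Delta(A^+)+\Delta(A^-)=2\Delta(A),\qquad\Delta(A^+)\le\Delta(A),\qquad\Delta_W(A^+)\le\Delta_W(A). \tag{2}$$

Let $P$ be a linear projection onto $W$. The restriction $A|_W=(PX\mid Z,X\bmod W)$ is a source in $W$. For subspaces $W'\subseteq W$, the chain rule gives
$$
\begin{aligned}
\Delta(A|_W)&=\Delta(A)-\Delta_W(A),\\
\Delta_{W'}(A|_W)&=\Delta_{W'}(A)-\Delta_W(A),\\
\Delta\big((A|_W)^-\big)&=\Delta(A^-)-\Delta_W(A^-).
\end{aligned}\tag{3}
$$
In the last identity, both sides equal $\dim W-H(X\mid X+X',X\bmod W,Z,Z')$. The first identity shows that $\Delta_W(A)\le\Delta(A)$. When $\Delta(A)>0$, define
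$$\lambda(A)=\max_W\frac{\Delta_W(A)}{\operatorname{codim}W+\Delta(A)},\qquad\theta(A)=\frac{\Delta(A^+)}{\Delta(A)}\in[0,1].$$

**Lemma 6.** *Along any sequence of sources, in spaces of arbitrary dimensions, $\lambda(A)\to0$ implies $\theta(A)\to0$.*

*Proof.* Let $\theta_*=\lim_{l\downarrow0}\sup\{\theta(A):\lambda(A)\le l\}$, and suppose that $\theta_*>0$. Call a sequence *extremal* if $\lambda\to0$ and $\theta\to\theta_*$ along it. Such a sequence $A$ exists. We omit its index and write $\Delta=\Delta(A)$.

*Step 1: $\lambda(A^+)\to0$ and $\lambda(A^-)\to0$.* By (2), $\lambda(A^+)\le\lambda(A)/\theta(A)\to0$.

Suppose that $\lambda(A^-)\ge c>0$ along a subsequence, and let $W$ attain the maximum. Since $\Delta\le\Delta(A^-)\le2\Delta$, we get
$$\Delta_W(A^-)\ge c\Delta,\qquad\operatorname{codim}W\le2\Delta/c.$$
The second bound implies $\Delta_W(A)=o(\Delta)$. So $B=A|_W$ has $\Delta(B)=(1-o(1))\Delta$. For $W'\subseteq W$, (3) gives
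$$\Delta_{W'}(B)\le\lambda(A)\big(\dim W-\dim W'+(2/c+1)\Delta\big),$$
and hence $\lambda(B)\to0$. On the other hand, (2) and (3) give
$$\Delta(B^+)=\Delta(A^+)+\Delta_W(A^-)-2\Delta_W(A)\ge(\theta_*+c-o(1))\Delta.$$
This contradicts the definition of $\theta_*$.

*Step 2: $A^+$ and $A^-$ are extremal.* Take four independent copies $(X_i,Z_i)$. Put
$$T_1=X_1+X_2,\quad T_2=X_1+X_3,\quad T_3=X_2+X_3,\quad Q=\Big(\sum_{i=1}^4X_i,\ Z_1,\dots,Z_4\Big).$$
Then $(A^+)^-=(T_1\mid Q)$ and $(A^-)^+=(T_1\mid T_2,Q)$. The difference of their deficiencies is $I=I(T_1;T_2\mid Q)\ge0$. By (2),
$$
\begin{aligned}
I/\Delta&=\theta(A^-)\big(2-\theta(A)\big)-\big(2-\theta(A^+)\big)\theta(A)\\
&=(2-\theta_*)\big(\theta(A^-)-\theta_*\big)+\theta_*\big(\theta(A^+)-\theta_*\big)+o(1).
\end{aligned}
$$
Step 1 gives $\limsup\theta(A^\pm)\le\theta_*$. Since $I\ge0$, it follows that $\theta(A^\pm)\to\theta_*$ and $I=o(\Delta)$.

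The same reasoning now applies to $A^-$. Thus $E=(A^-)^+$ is extremal, and $\Delta(E)=(\theta_*(2-\theta_*)+o(1))\Delta$.

*Step 3: a contradiction.* By symmetry, each pair among $T_1,T_2,T_3$ has mutual information $I$ given $Q$. Write $E=(X\mid Z)$, and let $X_z$ have the law of $X$ given $Z=z$. Apply Lemma 5 for each value of $Q$. This yields subspaces $W_z$ with $\mathbb E_z[a_z+\bar a_z]\le33I$, where $a_z=a(X_z,W_z)$ and $\bar a_z=\bar a(X_z,W_z)$. Since $\dim W_z\ge H(X_z)-a_z$,
$$\mathbb E_z\operatorname{codim}W_z\le\Delta(E)+33I.$$

Take $X_z$ independent of $(X,Z)$. Split the entropy of $X+X_z$ into that of its coset of $W_z$ and that of its position in the coset. Conditioning the second part on $X$ gives
$$H(X+X_z\mid Z)\ge H(X\bmod W_z\mid Z)+H(X_z\mid X_z\bmod W_z).$$
Averaging over $z$, we obtain
$$\Delta(E^+)\le\mathbb E_z\big[\Delta_{W_z}(E)+\bar a_z\big]\le\lambda(E)\big(2\Delta(E)+33I\big)+33I=o(\Delta).$$
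Hence $\theta(E)\to0$, although $E$ is extremal. ∎

The next lemma converts this statement into a bound on Fourier coefficients.

**Lemma 7.** *For every $\eta>0$ there is $\sigma_\eta\in(0,1)$ with the following property. If $\nu$ is $(1-\sigma_\eta)$-spread on $\mathbb F_2^r$ and $\max_x\nu(x)\le2^{\Delta-r}$, then $\sum_t\hat\nu(t)^4\le2^{\eta\Delta}$.*

*Proof.* By Lemma 6, there is $l>0$ such that $\lambda(A)\le l$ implies $\theta(A)\le\eta/4$. Set $\sigma_\eta=\min\{\eta l/4,\,1/2\}$.

We first claim that every variable $X$ has a subspace $W$ with
$$\operatorname{codim}W\le\Delta(X)/l,\qquad\bar a(X+X',W)\le\eta\Delta(X)/4. \tag{4}$$
Choose $W$ to maximize $\Delta_W(X)-l\operatorname{codim}W$. Comparison with the whole space gives the first bound. By maximality and (3), the source $B=X|_W$ has $\Delta(B)=0$ or $\lambda(B)\le l$. In either case,
$$\bar a(X+X',W)\le\Delta(B^+)\le\eta\Delta(B)/4\le\eta\Delta(X)/4.$$

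Now let $f=2^r\nu$ and $g=2^r(\nu*\nu)$. With $x$ uniform, put $\Gamma=\mathbb E_xg(x)^2=\sum_t\hat\nu(t)^4\ge1$. Draw $(X,\tilde X,U_1,U_2)$ with density
$$f(x+u_1)f(x+u_2)f(\tilde x+u_1)f(\tilde x+u_2)/\Gamma$$
relative to the uniform distribution. Given $U=(U_1,U_2)$, the variables $X$ and $\tilde X$ are independent and identically distributed. The density is at most $2^{4\Delta}$, and $H(U)\le2r$. Hence $r-H(X\mid U)\le2\Delta$.

The sum $S=X+\tilde X$ has density $g^2/\Gamma$. Therefore $\mathbb E[1/g(S)]=1/\Gamma$, and Jensen's inequality gives $\log\Gamma\le\mathbb E\log g(S)$.

Condition on $U=u$, and write $X_u$ and $S_u$ for the conditioned variables. Choose $W$ for $X_u$ as in (4). By Fact 1, the average of $g$ on any coset of $W$ is at most $2^{\sigma_\eta\operatorname{codim}W}$. Gibbs' inequality on each coset therefore gives
$$\mathbb E\log g(S_u)\le\bar a(S_u,W)+\sigma_\eta\operatorname{codim}W\le\eta\Delta(X_u)/2.$$
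Averaging over $u$ yields $\log\Gamma\le\eta\Delta$. ∎

**Growth of the spread parameter:** We can now treat the three ranges.

**Lemma 8.** *Let $\mu$ be $\alpha$-spread on a vector space.*

1. *If $1-\alpha\le\sigma_\eta$, then $\mu^{*4}$ is $(1-\eta(1-\alpha))$-spread.*
2. *For every even $K\ge2$ there is $\alpha_K\in(0,1)$ such that, if $\alpha\le\alpha_K$, then $\mu^{*K}$ is $(K\alpha/16)$-spread.*
3. *$\mu^{*3}$ is $(\alpha+\alpha(1-\alpha)/35)$-spread.*

*Proof.* A flat is a single point in a quotient space, and passing to a quotient commutes with convolution. By Fact 1, it is enough to bound the point masses of the convolutions when $\mu$ is $\alpha$-spread on $\mathbb F_2^r$, $r\ge1$.

*Part 1.* By Fourier inversion, $\mu^{*4}(x)\le2^{-r}\sum_t\hat\mu(t)^4$. Apply Lemma 7 with $\Delta=(1-\alpha)r$.

*Part 2.* We apply Lemma 7 to the set of large Fourier coefficients. Let $\eta=4/K$, $\sigma=\sigma_\eta$ and $\alpha_K=\min\{\eta\sigma,\,1/2\}$. Define
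$$\Lambda=\{t:\hat\mu(t)^2\ge2^{-\alpha r/8}\},$$
and write $|\Lambda|=2^{r-\Delta}$. Choose a flat $V=t_0+V_0$ that maximizes $|\Lambda\cap V|\,2^{-(1-\sigma)\dim V}$. Comparison with the whole space gives
$$1\ge\frac{|\Lambda\cap V|}{|V|}\ge2^{-\Delta+\sigma\operatorname{codim}V}.$$
So $\operatorname{codim}V\le\Delta/\sigma$, and $\Lambda$ has density at least $2^{-\Delta}$ in $V$. By maximality, the uniform distribution $\nu$ on $\Lambda\cap V$ is $(1-\sigma)$-spread on $V$.

The value $|\hat\nu(x)|$ depends only on the coset $x+V_0^\perp$, and these cosets index the characters of $V_0$. By Lemma 7, the sum of $\hat\nu^4$ over the cosets is at most $2^{\eta\Delta}$. Each coset has probability at most $2^{-\alpha\dim V}$ under $\mu*\mu$. Therefore
$$
\begin{aligned}
2^{-\alpha r/2}&\le\big(\mathbb E_{t\sim\nu}\,\hat\mu(t)^2\big)^4=\big(\mathbb E_{x\sim\mu*\mu}\,\hat\nu(x)\big)^4\\
&\le\mathbb E_{x\sim\mu*\mu}\,\hat\nu(x)^4\le2^{-\alpha(r-\Delta/\sigma)+\eta\Delta}\le2^{-\alpha r+2\eta\Delta}.
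\end{aligned}
$$
This gives $\Delta\ge\alpha r/(4\eta)=K\alpha r/16$. Splitting the Fourier sum according to membership in $\Lambda$,
$$\mu^{*K}(x)\le2^{-r}\sum_t\hat\mu(t)^K\le2^{-\Delta}+2^{-K\alpha r/16}\le2\cdot2^{-K\alpha r/16}.$$
To remove the factor 2, apply this bound to the product of $j$ copies of $\mu$, which is $\alpha$-spread by Fact 1. Then take $j$-th roots and let $j\to\infty$.

*Part 3.* Suppose that $\mu^{*3}(x)=2^{-(\alpha+c)r}$. Let $T_1,T_2,T_3$ be three independent samples conditioned on having sum $x$. Put $h=H(T_1)$, $H_0=H(T_1,T_2)$ and $q=\mathbb E\log(1/\mu(T_1))$. Then $q\ge\max\{h,\alpha r\}$, and symmetry gives $H_0=3q-(\alpha+c)r$. Hence
$$0\le2h-H_0\le2q-H_0=(\alpha+c)r-q\le cr.$$
It follows that each pair of the variables has mutual information at most $cr$, that $H(T_1\mid T_2)\le(\alpha+c)r$, and that $q-H(T_1\mid T_2)\le cr$.

Take $X_z$ and $W_z$ from Lemma 5. In the notation of Step 3 above, $\mathbb E_z[a_z+\bar a_z]\le33cr$. Data processing and spreadness give
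$$D_{\mathrm{KL}}(X_z\,\|\,\mu)\ge\alpha\operatorname{codim}W_z-a_z.$$
The left side has mean $q-H(T_1\mid T_2)\le cr$. Also, $\operatorname{codim}W_z\ge r-H(X_z)-\bar a_z$. Averaging over $z$ gives
$$\alpha(1-\alpha-c)r\le cr+33cr,$$
so $c\ge\alpha(1-\alpha)/35$. ∎

**Completing the proof of Lemma 1:** Choose an even $K$ with $K\le(K/16)^{1+\gamma/2}$, and $\eta\in(0,1)$ with $4\le\eta^{-\gamma/2}$. Start from a $\delta$-spread distribution.

First, apply Part 2 of Lemma 8 until the spread parameter exceeds $\alpha_K$. If this takes $j\ge1$ steps, then $(K/16)^{j-1}\le1/\delta$. So the number of summands is $K^j\le K\delta^{-1-\gamma/2}$.

Next, apply Part 3 until the parameter is at least $1-\sigma_\eta$. Each step gains at least $\alpha_K\sigma_\eta/35$. So this stage multiplies the number of summands by a constant that depends only on $\gamma$.

Finally, apply Part 1 $j'$ times, where $j'$ is the least nonnegative integer with $\eta^{j'}\le\delta$. This multiplies the number of summands by $4^{j'}\le4\delta^{-\gamma/2}$.

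The resulting distribution is $(1-\delta)$-spread, and it is the law of a sum of at most $C_\gamma\delta^{-1-\gamma}$ samples. By Fact 1, adding further samples preserves this property. ∎
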